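\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\Fu}{\mathsf{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Linearized Bregman iterations that reach the bilevel solution\\ without structural assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linearized Bregman iterations (LBreI) minimize a strongly convex function over the solutions of a least squares problem. Dai, Deng and Zhang extended them to smooth convex inner problems and proved convergence to the bilevel solution under conditions that force the inner solution set to be affine. We remove these conditions by changing one step: the sum of past gradients is replaced by a multiple of the gradient at the average of past iterates. The new method has the same cost and the same range of constant step-sizes, and on quadratic problems its iterates are exactly those of LBreI. We prove that its last iterate converges strongly to the bilevel solution for every composite convex inner problem in a Hilbert space, with no error bound or constraint qualification. In finite dimensions, the convergence is linear when the two objectives are piecewise linear-quadratic and the nonsmooth inner term is polyhedral. This covers sparse recovery under $\ell_1$ and $\ell_\infty$ noise constraints, as well as problems on which the original scheme fails for every choice of positive step-sizes.
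\end{abstract}

\section{Introduction}

The linearized Bregman iterations (LBreI) \cite{YOGD} compute a sparse solution of a linear system $Ax=b$ through the recursion
\begin{equation}\label{LB}
x_{k+1}^*=x_k^*-t_kA^T(Ax_k-b),\qquad x_{k+1}=\mathcal S_\lambda(x_{k+1}^*),\qquad x_0=x_0^*=0,
\end{equation}
where $\mathcal S_\lambda$ is soft shrinkage. For suitable step-sizes the iterates converge to the minimizer of $\lambda\|x\|_1+\frac12\|x\|^2$ over the solution set \cite{COS,Yin}, and they do so linearly \cite{LY,SL}.

Building on \cite{LSW}, Dai, Deng and Zhang \cite{DDZ} viewed \eqref{LB} as a cut-and-project method for the bilevel problem
\begin{equation}\label{BL0}
\text{minimize}\ \ \omega(x)\quad\text{subject to}\quad x\in\overline X:=\argmin f,
\end{equation}
in which $\omega$ is $\mu$-strongly convex and $f$ is convex with an $L$-Lipschitz gradient. Their scheme is
\begin{equation}\label{old}
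x_{k+1}^*=x_k^*-t_k\nabla f(x_k),\qquad x_{k+1}=\nabla\omega^*(x_{k+1}^*).
\end{equation}
Their main result \cite[Theorem 4.2]{DDZ} gives convergence to the solution $\bar x$ of \eqref{BL0} when $f(x)=g(Ax)$ and either $g$ is strictly convex, or $A$ is surjective and $g$ has a unique minimizer. Each alternative makes $\overline X$ affine, and an affine solution set is also assumed in recent work on the limit of mirror descent \cite{PZTT}. This excludes the noise constraints $\|Ax-b\|_\diamond\le\sigma$, for which the experiments in \cite{DDZ} show convergence to a feasible point that is not optimal.

Methods of a different kind do solve \eqref{BL0} for general $f$. They include the minimal norm gradient method \cite{BS}, sequential averaging \cite{SS}, and methods based on Tikhonov regularization \cite{SBY,BCCH,SSJ}. These methods do not reduce to \eqref{LB}, and their guarantees for smooth $f$ are sublinear. The linear rate in \cite{SBY} needs weak sharp minima, which a nonconstant smooth $f$ never has. Under quadratic growth, the best bound for regularization methods reported in \cite{SSJ} is $\widetilde O(\varepsilon^{-1/4})$ iterations for accuracy $\varepsilon$ at both levels. Dual methods \cite{LT,BT} can converge linearly, but they work with an explicit description of $\overline X$ by constraints. This leaves the following question:
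\begin{quote}
\textit{Can LBreI be extended so that it finds the optimal solution for every convex inner problem, and keeps its linear rate when the solution set is no longer affine?}
\end{quote}

We give such an extension. Put $T_k=t_0+\dots+t_{k-1}$. From $x_0^*=0$, scheme \eqref{old} produces $x_k^*=-\sum_{i<k}t_i\nabla f(x_i)$. We exchange the gradient and the average:
\begin{equation}\label{new}
x_k^*=-T_k\nabla f\Big(\frac1{T_k}\sum_{i<k}t_ix_i\Big),\qquad x_k=\nabla\omega^*(x_k^*).
\end{equation}
Each iteration still uses one evaluation of $\nabla f$ and one of $\nabla\omega^*$, and nothing changes when $f$ is quadratic.

Several earlier ideas enter here. For $\omega=\frac12\|\cdot\|^2$ and constant steps, the averages in \eqref{new} are Halpern's iterates \cite{Hal}. Wittmann \cite{Wit} proved their convergence and regarded them as nonlinear Ces\`aro means. In that case our Lyapunov function reduces to the one behind the optimal residual bound for Halpern's method \cite{Lie,DW}. Our results concern the unaveraged points $x_k$, which carry the sparsity, and allow nonsmooth $\omega$. One may also read \eqref{new} as a generalized conditional gradient step \cite{BLM,Bach} for $f+\omega/T_k$; a different conditional gradient method with vanishing regularization appears in \cite{GHL}. We treat a nonsmooth inner term as in regularized dual averaging \cite{Xiao}.

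Our contributions are the following.
\begin{itemize}
\item We prove $x_k\to\bar x$ with no structural assumption on $f$ (Theorem \ref{main}). The theorem holds in Hilbert spaces and allows a nonsmooth term or constraints at the inner level. Some change to \eqref{old} is necessary, since no choice of positive step-sizes repairs it (Proposition \ref{fail}).
\item We prove linear convergence to $\bar x$ when $f$ and $\omega$ are piecewise linear-quadratic and the nonsmooth inner term is polyhedral (Theorem \ref{linear}). The method uses no knowledge of the pieces, no growth constant and no restart. In \cite{DDZ}, the linear rate is a rate of approach to $\overline X$, and its hypothesis is verified only for least squares.
\item We obtain an explicit $O(1/k)$ inner bound at the averages for all constant step-sizes in $(0,2\mu/L)$ and nonsmooth $\omega$, together with a bound on $\|x_k-\bar x\|$ (Theorem \ref{sub}). These sublinear bounds complete the theory of the method. They are not claimed to improve on accelerated methods.
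\end{itemize}

Section \ref{s2} collects the tools. Section \ref{s3} gives the method and its descent lemma, Section \ref{s4} the convergence theorems, and Section \ref{s5} the applications.

\section{Preliminaries}\label{s2}

\subsection{Notation}
Throughout, $\HH$ is a real Hilbert space. A function is called closed if it is proper and lower semicontinuous. We write $\varphi^*$ for the conjugate of $\varphi$, $\delta_C$ for the indicator function of a set $C$, and $\proj_C$ for the metric projection. Soft shrinkage is $\mathcal S_\lambda(x)=\operatorname{sign}(x)\max\{|x|-\lambda,0\}$, applied componentwise.

\subsection{Convex analysis tools}
If $f$ is convex with an $L$-Lipschitz gradient, then for all $u,v$ \cite[Theorem 18.15]{BC},
\begin{align}
f(v)&\ge f(u)+\langle\nabla f(u),v-u\rangle+\tfrac1{2L}\|\nabla f(u)-\nabla f(v)\|^2,\label{interp}\\
\langle\nabla f(u)-\nabla f(v),u-v\rangle&\ge\tfrac1L\|\nabla f(u)-\nabla f(v)\|^2.\label{coco}
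\end{align}

\begin{definition}
A function on $\RR^n$ is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which it agrees with a polynomial of degree at most two. It is polyhedral if its epigraph is a polyhedron.
\end{definition}

We use two classical facts. Part (a) is Hoffman's bound \cite{Hof}. Part (b) combines \cite[10.21, 11.14, 12.30]{RW} with Robinson's theorem on polyhedral multifunctions \cite{Rob}.

\begin{lemma}\label{poly}
\begin{enumerate}
\item[(a)] For every matrix $B$ there is $\kappa_B$ such that $\dist(x,\{u:Bu\le c\})\le\kappa_B\|(Bx-c)_+\|$ for all $x$ and all $c$ for which this set is nonempty.
\item[(b)] Let $\varphi$ be closed, convex and PLQ, and let $\bar u\in\dom\varphi$. Then $\varphi^*$ is PLQ and $\partial\varphi(\bar u)$ is a nonempty polyhedron. Moreover, there is $\kappa>0$ such that $\dist(u^*,\partial\varphi(\bar u))\le\kappa\|u-\bar u\|$ for all $u$ near $\bar u$ and all $u^*\in\partial\varphi(u)$.
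\end{enumerate}
\end{lemma}

\subsection{Bregman distance tools}
For a closed convex $\varphi$ and $v^*\in\partial\varphi(v)$, the Bregman distance is
\[
D_\varphi^{v^*}(u,v)=\varphi(u)-\varphi(v)-\langle v^*,u-v\rangle=\varphi(u)+\varphi^*(v^*)-\langle v^*,u\rangle .
\]
Suppose that $\varphi$ is $\mu$-strongly convex. Then $\nabla\varphi^*=(\partial\varphi)^{-1}$ is everywhere defined and $1/\mu$-Lipschitz \cite{BC}, and
\begin{equation}\label{Blow}
D_\varphi^{v^*}(u,v)\ge\tfrac\mu2\|u-v\|^2.
\end{equation}
If in addition $u^*\in\partial\varphi(u)$, then
\begin{equation}\label{Bup}
D_\varphi^{v^*}(u,v)\le\tfrac1{2\mu}\|u^*-v^*\|^2,\qquad
D_\varphi^{v^*}(u,v)+D_\varphi^{u^*}(v,u)=\langle u^*-v^*,u-v\rangle .
\end{equation}

For nonsmooth $\varphi$, the Bregman distance is not bounded by a multiple of $\|u-v\|^2$. The next lemma recovers such a bound after minimizing over a polyhedron.

\begin{lemma}\label{face}
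Let $\varphi$ be closed, convex and PLQ on $\RR^n$, and let $S$ be a nonempty polyhedron. There are $\varepsilon,K>0$ such that
\[
\inf_{s\in S}D_\varphi^{y}(s,u)\le K\dist^2(u,S)\qquad\text{whenever }y\in\partial\varphi(u)\text{ and }\dist(u,S)\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $\varphi$ agree with the polynomial $\varphi_j$, with Hessian $Q_j$, on the piece $P_j$. The pieces have finitely many nonempty faces $\Gamma$. If $\Gamma\cap S=\emptyset$, the two sets are at positive distance, because $\Gamma-S$ is a polyhedron. Choose $\varepsilon$ smaller than all these distances. If $\Gamma\cap S\neq\emptyset$, Lemma \ref{poly}(a) gives $c_\Gamma$ with $\dist(u,\Gamma\cap S)\le c_\Gamma\dist(u,S)$ for all $u\in\Gamma$.

Take $u$ and $y$ as in the statement. The point $u$ lies in the relative interior of a face $\Gamma$ of some $P_j$, and $\Gamma$ meets $S$ by the choice of $\varepsilon$. Let $s=\proj_{\Gamma\cap S}(u)$. Then $u+\tau(s-u)\in\Gamma$ for small $\tau$ of either sign, so the subgradient inequality gives $\langle y,s-u\rangle=\langle\nabla\varphi_j(u),s-u\rangle$. Hence
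\[
D_\varphi^y(s,u)=\tfrac12\langle Q_j(s-u),s-u\rangle\le\tfrac12\|Q_j\|c_\Gamma^2\dist^2(u,S).
\]
Take any $K>0$ that dominates these finitely many constants.
\end{proof}

\subsection{Averaging tools}
Let $t_k>0$, $T_0=0$ and $T_{k+1}=T_k+t_k$, with $T_k\to\infty$. For $i\ge1$ put
\[
c_i=\frac1{T_i}-\frac1{T_{i+1}}=\frac{t_i}{T_iT_{i+1}} .
\]
The past and future averages of a sequence $u=(u_i)_{i\ge0}$ in $\RR$ or $\HH$ are
\[
\Pa_ku=\frac1{T_k}\sum_{i<k}t_iu_i,\qquad \Fu_ku=T_k\sum_{i\ge k}c_iu_i\qquad(k\ge1),
\]
and we set $\Fu_0u=u_0$. In both averages the weights sum to one, and the weight of each fixed index tends to zero. Thus both preserve limits, and neither decreases the lower limit of a real sequence. The following identity is a weighted discrete relative of the classical fact that the product of Hardy's averaging operator and its adjoint equals their sum.

\begin{lemma}\label{avg}
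If $\sum_{i\ge1}c_i\|u_i\|<\infty$, then for every $k\ge1$,
\begin{align}
\Pa_ku+\Fu_ku&=T_k\sum_{i\ge k}c_i(\Pa_iu+\Pa_{i+1}u)\label{av1}\\
&=\frac1{T_k}\sum_{i<k}t_i(\Fu_iu+\Fu_{i+1}u).\label{av2}
\end{align}
\end{lemma}
\begin{proof}
All weights are nonnegative, so by Fubini's theorem it suffices to compare the coefficients of each $u_j$. On the left, the coefficient is $t_j/T_k$ for $j<k$ and $T_kc_j$ for $j\ge k$.

For \eqref{av1}, use $c_i(T_i^{-1}+T_{i+1}^{-1})=T_i^{-2}-T_{i+1}^{-2}$. The coefficient is $T_kt_jT_k^{-2}=t_j/T_k$ for $j<k$, and $T_kt_j(T_{j+1}^{-2}+c_jT_{j+1}^{-1})=T_kc_j$ for $j\ge k$.

For \eqref{av2}, use $t_i(T_i+T_{i+1})=T_{i+1}^2-T_i^2$. The coefficient is $c_jT_k^2/T_k=T_kc_j$ for $j\ge k$, and $c_j(T_j^2+t_jT_j)/T_k=t_j/T_k$ for $1\le j<k$. The term $u_0$ occurs only in $\Fu_0u$, with coefficient $t_0/T_k$.
\end{proof}

\section{The proposed algorithmic framework}\label{s3}

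\subsection{The problem formulation}
We study the problem
\begin{equation}\label{BL}
\text{minimize}\ \ \omega(x)\quad\text{subject to}\quad x\in\overline X:=\argmin_{u\in\HH}\,\{f(u)+h(u)\}
\end{equation}
under the following standing assumptions:
\begin{itemize}
\item $f:\HH\to\RR$ is convex with an $L$-Lipschitz gradient, $L>0$, and $h$ is closed and convex;
\item $\omega$ is closed and $\mu$-strongly convex, $\mu>0$, and $\overline X\cap\dom\omega\ne\emptyset$.
\end{itemize}
Problem \eqref{BL} then has a unique solution $\bar x$, and we put $\bar\omega=\omega(\bar x)$. By the \emph{basic setting} we mean that of \cite{DDZ}: $\HH=\RR^n$, $h=0$, and $\omega$ is real-valued.

\subsection{Sketch of idea}
We first confirm that the failure observed numerically in \cite{DDZ} cannot be cured by step-sizes.

\begin{proposition}\label{fail}
On $\RR^2$, let $\omega(x)=\lambda\|x\|_1+\frac12\|x\|^2$ with $\lambda\ge0$, and let
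\[
f(x)=\tfrac12\dist^2(Ax,Q),\qquad A=\begin{pmatrix}1&0\\1&3\end{pmatrix},\qquad Q=[1,\infty)^2 .
\]
For every sequence of positive step-sizes, the iterates of \eqref{old} started at $x_0=x_0^*=0$ fail to converge to the solution of \eqref{BL0}.
\end{proposition}
\begin{proof}
The point $(1,0)$ is feasible and minimizes $\omega$ among points with first coordinate at least $1$, so $\bar x=(1,0)$. The second coordinate of $\nabla f$ is nonpositive everywhere. Hence the second coordinates of $x_k^*$ and of $x_k=\mathcal S_\lambda(x_k^*)$ are nondecreasing. If all $x_k$ vanish, the claim holds. Otherwise let $k$ be the first index with $x_k\neq0$. Then $x_k^*$ is a positive multiple of $-\nabla f(0)=(2,3)$, so the second coordinate of $x_k$ is positive. It cannot decrease afterwards.
\end{proof}

The difficulty is that \eqref{old} retains every past gradient, including those produced by constraints that play no role at $\bar x$. We retain a single cut instead. Let $h=0$. As in \cite{BS,DDZ}, inequality \eqref{coco} shows that for every $z$,
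\[
\overline X\subset H_z:=\{x:\ \langle\nabla f(z),x-z\rangle+\tfrac1L\|\nabla f(z)\|^2\le0\}.
\]
Minimizing $\omega$ over $H_z$ is the Bregman projection of $x_0=\argmin\omega$ onto this cut. Its Lagrangian relaxation with multiplier $T\ge0$ has the value
\begin{equation}\label{lag}
\ell(z,T)=\min_x\Big\{\omega(x)+T\big(\langle\nabla f(z),x-z\rangle+\tfrac1L\|\nabla f(z)\|^2\big)\Big\}\le\bar\omega,
\end{equation}
attained at $\nabla\omega^*(-T\nabla f(z))$. Scheme \eqref{new} therefore alternates two steps:
\begin{description}
\item[s1.] Cut at the average $z_k$ of the past iterates.
\item[s2.] Solve the relaxed projection problem \eqref{lag} with multiplier $T_k$.
\end{description}
We will see that, in the basic setting, the computable lower bounds $\ell(z_k,T_k)$ increase to $\bar\omega$.

\subsection{Iterate scheme and descent lemma}
Algorithm \ref{alg} states the method for general $h$. Put $\omega_0=\omega$ and $\omega_k=\omega+T_kh$ for $k\ge1$, so that $x_k=\nabla\omega_k^*(x_k^*)$.

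\begin{algorithm}[htb]
\caption{Linearized Bregman iterations with a cut at the average}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $T_0=0$, $x_0^*=0$, $z_0=x_0=\argmin\omega$.
\FOR{$k=0,1,\dots$}
\STATE Choose $t_k>0$. Set $T_{k+1}=T_k+t_k$ and $z_{k+1}=(T_kz_k+t_kx_k)/T_{k+1}$.
\STATE Set $x_{k+1}^*=-T_{k+1}\nabla f(z_{k+1})$.
\STATE Set $x_{k+1}=\argmin_x\{\omega(x)+T_{k+1}h(x)-\langle x_{k+1}^*,x\rangle\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $a_k=(x_k^*-x_{k+1}^*)/t_k$. We consider two step-size rules.
\begin{description}
\item[(S1)] $0<\underline t\le t_k\le\bar t<2\mu/L$ for all $k$. In this case we put $\theta=L\bar t/(2\mu)<1$.
\item[(S2)] In the basic setting: $t_k\ge\underline t>0$ and $\langle a_k,x_k-x_{k+1}\rangle\le\frac1L\|a_k\|^2$ for all $k$.
\end{description}

If $h=0$ and $f$ is quadratic, then $\nabla f$ is affine, so $a_k=\nabla f(x_k)$ and Algorithm \ref{alg} is exactly \eqref{old}. Rule (S2) then contains the exact projection step of \cite{DDZ}. That step is defined, for $a_k\ne0$, by $\langle a_k,x_k-x_{k+1}\rangle=\frac1L\|a_k\|^2$, and it satisfies $t_k\ge\mu/L$ because $\|x_k-x_{k+1}\|\le t_k\|a_k\|/\mu$. (The reverse inequality is stated in \cite[Theorem 3.1]{DDZ}; we do not use that statement.) Starting from a nonzero dual point $x_0^*$ amounts to replacing $\omega$ by $\omega-\langle x_0^*,\cdot\rangle$. Under the hypotheses of \cite[Theorem 4.2]{DDZ} this linear term is constant on $\overline X$, so it does not change $\bar x$.

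\paragraph{Normalization.} Optimality at the inner level gives $-\nabla f(\bar x)\in\partial h(\bar x)$. Replace $f$ and $h$ by
\[
f-f(\bar x)-\langle\nabla f(\bar x),\cdot-\bar x\rangle\qquad\text{and}\qquad h-h(\bar x)+\langle\nabla f(\bar x),\cdot-\bar x\rangle .
\]
This changes neither $\overline X$ nor the points $x_k,z_k$. When $h=0$, it does not change $x_k^*$ either. In the analysis we may therefore assume that
\begin{equation}\label{norm}
f\ge0,\qquad h\ge0,\qquad\nabla f(\bar x)=0,\qquad\overline X=\{f=0\}\cap\{h=0\}.
\end{equation}

With $g_k=\nabla f(z_k)$, define
\begin{align*}
D_k&=D_{\omega_k}^{x_k^*}(\bar x,x_k)=\bar\omega+\omega_k^*(x_k^*)-\langle x_k^*,\bar x\rangle,\\
E_k&=D_k+T_k\langle g_k,z_k-\bar x\rangle=\bar\omega+\omega_k^*(x_k^*)-\langle x_k^*,z_k\rangle,\\
V_k&=E_k-\tfrac{T_k}L\|g_k\|^2,\\
B_k&=\omega_k(x_k)+\omega_k^*(x_{k+1}^*)-\langle x_{k+1}^*,x_k\rangle .
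\end{align*}
Note that $V_0=D_0=\bar\omega-\min\omega$, and that $V_k=\bar\omega-\ell(z_k,T_k)$ when $h=0$. The quantity $B_k$ is a Bregman distance for $\omega_k$. From \eqref{coco}, \eqref{Blow}, \eqref{Bup} and the convexity of $f$ we obtain
\begin{equation}\label{basic}
\tfrac\mu2\|x_k-\bar x\|^2\le D_k\le V_k\le E_k,\qquad D_k+T_kf(z_k)\le E_k,\qquad 0\le B_k\le\tfrac{t_k^2}{2\mu}\|a_k\|^2 .
\end{equation}

\begin{lemma}[Descent lemma]\label{descent}
For arbitrary positive step-sizes and every $k\ge0$,
\begin{align}
V_{k+1}+t_kh(x_{k+1})&\le V_k+B_k-\frac{t_k}L\|a_k\|^2,\label{d1}\\
\omega(x_k)-\bar\omega+E_{k+1}-B_k&\le\frac{T_kT_{k+1}}{t_k}\big(f(z_k)-f(z_{k+1})\big).\label{d2}
\end{align}
\end{lemma}
\begin{proof}
Put $d=z_{k+1}-z_k$ and $m=T_kT_{k+1}/t_k$. The update of $z_k$ gives $t_k(x_k-z_k)=T_{k+1}d$ and $t_k(x_k-z_{k+1})=T_kd$. Since $x_k^*\in\partial\omega_k(x_k)$,
\begin{equation}\label{e0}
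E_k=\bar\omega-\omega_k(x_k)+\langle x_k^*,x_k-z_k\rangle=\bar\omega-\omega_k(x_k)-m\langle g_k,d\rangle .
\end{equation}
Next, $\omega_{k+1}=\omega_k+t_kh$ implies
\[
\omega_{k+1}^*(x_{k+1}^*)+t_kh(x_{k+1})=\langle x_{k+1}^*,x_{k+1}\rangle-\omega_k(x_{k+1})\le\omega_k^*(x_{k+1}^*).
\]
By the definition of $B_k$, it follows that
\begin{equation}\label{e1}
\begin{aligned}
E_{k+1}+t_kh(x_{k+1})&\le\bar\omega-\omega_k(x_k)+B_k+\langle x_{k+1}^*,x_k-z_{k+1}\rangle\\
&=\bar\omega-\omega_k(x_k)+B_k-m\langle g_{k+1},d\rangle .
\end{aligned}
\end{equation}
Convexity gives $-\langle g_{k+1},d\rangle\le f(z_k)-f(z_{k+1})$. Together with $h\ge0$, this turns \eqref{e1} into \eqref{d2}.

Subtracting \eqref{e0} from \eqref{e1} and using \eqref{coco}, we get
\[
E_{k+1}-E_k+t_kh(x_{k+1})\le B_k-\frac mL\|g_{k+1}-g_k\|^2 .
\]
Finally, $t_ka_k=T_{k+1}g_{k+1}-T_kg_k$, and expanding the squares shows that
\[
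t_k\|a_k\|^2=m\|g_{k+1}-g_k\|^2+T_{k+1}\|g_{k+1}\|^2-T_k\|g_k\|^2 .
\]
The last two displays give \eqref{d1}.
\end{proof}

Inequality \eqref{d1} plays the role of \cite[Lemma 3.1]{DDZ} and yields feasibility. Inequality \eqref{d2} is what identifies the limit.

\section{Convergence analysis}\label{s4}

\subsection{Convergence to the feasible set}

\begin{lemma}\label{feas}
Assume (S1) or (S2). Then $\{x_k\}$ is bounded, $V_k$ is nonincreasing, $B_k\to0$, $T_k\|g_k\|^2\to0$, and $E_k$ converges. Every weak cluster point of $\{z_k\}$ lies in $\overline X$, and $\liminf_k\omega(z_k)\ge\bar\omega$.
\end{lemma}
\begin{proof}
Under (S1), \eqref{basic} gives $B_k\le\theta t_k\|a_k\|^2/L$. So by \eqref{d1}, $V_k$ is nonincreasing and
\begin{equation}\label{sum}
\frac{1-\theta}L\sum_{i<k}t_i\|a_i\|^2\le D_0-V_k,\qquad\sum_{i\ge0}B_i\le\frac{\theta D_0}{1-\theta}.
\end{equation}
In particular $B_k\to0$. For $k>j$ we have $T_kg_k=T_jg_j+\sum_{i=j}^{k-1}t_ia_i$, and the Cauchy--Schwarz inequality gives
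\begin{equation}\label{cs}
\sqrt{T_k}\,\|g_k\|\le\frac{T_j\|g_j\|}{\sqrt{T_k}}+\Big(\sum_{i=j}^{k-1}t_i\|a_i\|^2\Big)^{1/2}.
\end{equation}
Letting $k\to\infty$ and then $j\to\infty$ shows that $T_k\|g_k\|^2\to0$.

Under (S2), we have $B_k=D_\omega^{x_{k+1}^*}(x_k,x_{k+1})$. By \eqref{Blow} and \eqref{Bup},
\begin{equation}\label{S2b}
B_k+\tfrac\mu2\|x_{k+1}-x_k\|^2\le\langle x_{k+1}^*-x_k^*,x_{k+1}-x_k\rangle\le\tfrac{t_k}L\|a_k\|^2 .
\end{equation}
So by \eqref{d1}, $V_k$ is nonincreasing and $x_{k+1}-x_k\to0$. By \eqref{basic}, $\{x_k\}$ is bounded. Hence so is $\{x_k^*\}$, because $\omega$ is real-valued on $\RR^n$. Now \eqref{S2b} gives $B_k\to0$, and $T_k\|g_k\|^2=\|x_k^*\|^2/T_k\to0$.

In both cases, $\{x_k\}$ and $\{z_k\}$ are bounded, and $E_k$ has the same limit as $V_k$. By \eqref{basic}, $f(z_k)\le E_k/T_k\to0$. By \eqref{d1}, $\sum_kt_kh(x_{k+1})<\infty$, so $h(x_k)\to0$. The point $z_k'=z_k+t_0(\bar x-x_0)/T_k$ is the average $z_k$ with $x_0$ replaced by $\bar x$. It satisfies $z_k'-z_k\to0$ and
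\[
h(z_k')\le\frac1{T_k}\sum_{i=1}^{k-1}t_ih(x_i)\to0 .
\]
Since $f$ and $h$ are weakly lower semicontinuous, both vanish at every weak cluster point of $\{z_k\}$. These points therefore lie in $\overline X$. The last claim follows from the boundedness of $\{z_k\}$ and the weak lower semicontinuity of $\omega$.
\end{proof}

\subsection{Convergence to the optimal solution}

\begin{theorem}[Convergence to the optimal solution]\label{main}
Under the standing assumptions, let $\{x_k\}$ and $\{z_k\}$ be generated by Algorithm \ref{alg} with (S1) or (S2). Then
\[
\|x_k-\bar x\|\to0,\qquad\|z_k-\bar x\|\to0,\qquad D_k\to0,\qquad\omega(z_k)\to\bar\omega .
\]
\end{theorem}
\begin{proof}
Put $w_k=\omega(x_k)-\bar\omega\ge-D_0$ and $e_k=E_{k+1}-B_k$. By Lemma \ref{feas}, the sequences $e_k$ and $E_k$ have the same finite limit.

\emph{Step 1: a bound on future averages.} For $i\ge1$, inequality \eqref{d2} reads
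\[
c_i(w_i+e_i)\le f(z_i)-f(z_{i+1}).
\]
Here $f\ge0$, $\sum_i c_i<\infty$, $e$ is bounded, and $w$ is bounded below. Hence $\sum_ic_i|w_i|<\infty$, and Lemma \ref{avg} applies to $w$. Summing over $i\ge k$ and using \eqref{basic}, we obtain
\[
\Fu_kw+\Fu_ke\le T_kf(z_k)\le E_k-D_k .
\]
Therefore, for $k\ge1$,
\begin{equation}\label{key}
D_k+\Fu_kw\le\varepsilon_k,\qquad\text{where }\varepsilon_k:=E_k-\Fu_ke\to0 .
\end{equation}

\emph{Step 2: convergence of $z_k$.} Jensen's inequality gives $\Pa_kw\ge\omega(z_k)-\bar\omega$, so $\liminf_k\Pa_kw\ge0$ by Lemma \ref{feas}. Identity \eqref{av1} then yields
\begin{equation}\label{lo}
\liminf_{k\to\infty}\,(\Pa_kw+\Fu_kw)\ge0 .
\end{equation}
On the other hand, \eqref{key} gives $\Fu_iw+\Fu_{i+1}w\le-D_i+\varepsilon_i+\varepsilon_{i+1}$ for $i\ge1$. Insert this into \eqref{av2}, where the term $i=0$ contributes $O(1/T_k)$. With $D=(D_i)_{i\ge0}$, we find
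\begin{equation}\label{up}
\Pa_kw+\Fu_kw\le-\Pa_kD+o(1).
\end{equation}
Since $D_i\ge0$, \eqref{lo} and \eqref{up} force $\Pa_kD\to0$. By \eqref{basic} and convexity, $\frac\mu2\|z_k-\bar x\|^2\le\Pa_kD\to0$.

\emph{Step 3: convergence of $x_k$.} Apply \eqref{av1} to the bounded sequence $x=(x_i)_{i\ge0}$. Since $\Pa_ix=z_i\to\bar x$, we get $z_k+\Fu_kx\to2\bar x$, that is, $\Fu_kx\to\bar x$. Jensen's inequality holds for countable averages, because $\omega$ is the supremum of its continuous affine minorants. Hence, by lower semicontinuity,
\[
\liminf_{k\to\infty}\Fu_kw\ge\liminf_{k\to\infty}\omega(\Fu_kx)-\bar\omega\ge0 .
\]
Together with \eqref{key}, this gives $D_k\to0$ and $\Fu_kw\to0$. In particular $x_k\to\bar x$, by \eqref{basic}. Finally, \eqref{up} now gives $\limsup_k\Pa_kw\le0$, so $\limsup_k\omega(z_k)\le\bar\omega$. Lemma \ref{feas} supplies the matching lower limit.
\end{proof}

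The range of constant step-sizes cannot be enlarged. For $f(x)=\frac L2(x-1)^2$, $h=0$ and $\omega(x)=\frac\mu2x^2$ on $\RR$, a constant step $t$ gives $x_k=1-(1-tL/\mu)^k$, which does not converge when $t\ge2\mu/L$.

\subsection{Linear and sublinear convergence}
In this subsection $\HH=\RR^n$ and $\omega$ is real-valued. Let $\mathcal B$ be the closed ball with center $\bar x$ and radius $\sqrt{2D_0/\mu}$. It contains all $x_k$ and $z_k$, and also their projections onto any closed convex set containing $\bar x$. Let $M$ be a Lipschitz constant of $\omega$ on a neighborhood of $\mathcal B$.

\begin{theorem}[Sublinear convergence]\label{sub}
Assume the basic setting and (S1). Put $\bar f=\min f$ and $r_k=\dist(z_k,\overline X)$. For every $k\ge1$,
\begin{gather}
f(z_k)-\bar f\le\max\Big\{1,\frac\mu{2\mu-L\bar t}\Big\}\frac{D_0}{T_k},\qquad f(z_k)-\bar f\le\frac{Mr_k}{T_k}=o(1/k),\label{r1}\\
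\frac\mu2\|x_k-\bar x\|^2\le\bar\omega-\ell(z_k,T_k)\le Mr_k+\frac{\bar t}{T_k}\Big(\frac{\theta D_0}{1-\theta}+2M\sum_{i=1}^{k-1}r_i\Big).\label{r2}
\end{gather}
In particular, $\ell(z_k,T_k)$ increases to $\bar\omega$. Suppose further that $f-\bar f\ge\eta\dist^p(\cdot,\overline X)$ on $\mathcal B$, with $\eta>0$ and $p\ge2$. Then $f(z_k)-\bar f=O(k^{-p/(p-1)})$, and $\|x_k-\bar x\|^2$ is $O(k^{-1/(p-1)})$ for $p>2$ and $O(k^{-1}\log k)$ for $p=2$.
\end{theorem}
\begin{proof}
By \eqref{norm} we may take $\bar f=0$. Inequality \eqref{interp} gives $f(z_k)\le\langle g_k,z_k-\bar x\rangle-\frac1{2L}\|g_k\|^2$. Using \eqref{cs} with $j=0$ and then \eqref{sum}, we obtain
\[
T_kf(z_k)\le V_k+\frac{T_k}{2L}\|g_k\|^2\le V_k+\frac{D_0-V_k}{2(1-\theta)} .
\]
Since $0\le V_k\le D_0$, the first bound in \eqref{r1} follows. Next let $\hat z_k=\proj_{\overline X}(z_k)$. As $T_k\|g_k\|=\|x_k^*\|\le M$ and $\omega(\hat z_k)\ge\bar\omega$,
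\begin{equation}\label{Mr}
T_kf(z_k)\le T_k\langle g_k,z_k-\hat z_k\rangle\le Mr_k,\qquad\omega(z_k)-\bar\omega\ge-Mr_k .
\end{equation}
Theorem \ref{main} gives $r_k\to0$, which proves the second bound.

Multiply \eqref{d2} at index $i$ by $t_i$ and sum over $i<k$. On the left, use Jensen's inequality and $E_{i+1}\ge V_{i+1}\ge V_k$. On the right, sum by parts and drop the nonpositive boundary term. The result is
\[
T_k\big(\omega(z_k)-\bar\omega+V_k\big)\le\bar t\sum_{i<k}B_i+\sum_{i=1}^{k-1}(t_{i-1}+t_i)T_if(z_i).
\]
Now \eqref{basic}, \eqref{sum} and \eqref{Mr} give \eqref{r2}, whose right side tends to zero. Under the growth condition, \eqref{Mr} yields $r_k\le(M/(\eta T_k))^{1/(p-1)}$. Substituting this into \eqref{r1} and \eqref{r2} gives the stated rates.
\end{proof}

The proof of the linear rate rests on an exchange of roles. Near $\bar x$, Algorithm \ref{alg} becomes an instance of \eqref{old} on a dual problem, in which $f$ supplies the Bregman kernel and $\omega$ supplies the smooth objective. The same exchange underlies dual space preconditioning \cite{MPTD}. Lemma \ref{face} provides the Bregman growth estimate for this dual problem.

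\begin{theorem}[Linear convergence to the optimal solution]\label{linear}
Let $\HH=\RR^n$, let $f$ and $\omega$ be real-valued and PLQ, and let $h$ be polyhedral, possibly zero. Under (S1), there are $C>0$ and $\rho\in(0,1)$ such that
\[
\|x_k-\bar x\|\le C\rho^k\qquad\text{for all }k\ge0 .
\]
The errors $|\omega(x_k)-\bar\omega|$ and $(f+h)(x_k)-\min(f+h)$ are also $O(\rho^k)$.
\end{theorem}
\begin{proof}
The normalization \eqref{norm} preserves the hypotheses.

\emph{Step 1: removing $h$.} The set $Z=\{h\le0\}=\{h=0\}$ is a polyhedron containing $\bar x$. On its polyhedral domain, $h$ is a maximum of finitely many affine functions. So Lemma \ref{poly}(a) gives $c>0$ with $h\ge c\dist(\cdot,Z)$. The point $x_k$ minimizes $\omega+T_kh+T_k\langle g_k,\cdot\rangle$. Comparing it with $\proj_Z(x_k)$, we find
\[
cT_k\dist(x_k,Z)\le(M+T_k\|g_k\|)\dist(x_k,Z).
\]
Since $g_k\to0$ and $T_k\to\infty$, we have $x_k\in Z$ for all large $k$. For such $k$, the point $x_k$ minimizes $\omega-\langle x_k^*,\cdot\rangle$ over $Z$. Thus
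\begin{equation}\label{psi}
x_k^*\in\partial\psi(x_k),\qquad\psi:=\omega+\delta_Z,
\end{equation}
where $\psi$ is PLQ and $\mu$-strongly convex.

\emph{Step 2: rescaling around $\bar x$.} A small ball around $\bar x$ meets only those pieces of $f$ that contain $\bar x$. Within this ball, each of them coincides with a polyhedral cone with apex $\bar x$. Since $f(\bar x)=0$ and $\nabla f(\bar x)=0$, the constant and linear terms of $d\mapsto f(\bar x+d)$ vanish on each cone. Hence there is a real-valued PLQ function $q$, positively homogeneous of degree two, with $f(\bar x+d)=q(d)$ for all small $d$.

On any bounded set, $q(d)=\tau^2f(\bar x+d/\tau)$ once $\tau$ is large. So $q$ is convex, and $\nabla q$ is $L$-Lipschitz and positively homogeneous of degree one. Put $y_k=T_k(z_k-\bar x)$ and $u_k=-x_k^*$. Theorem \ref{main} gives $z_k\to\bar x$, so for all large $k$,
\begin{equation}\label{dual}
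u_k=T_k\nabla q(z_k-\bar x)=\nabla q(y_k),\qquad y_{k+1}=y_k+t_k(x_k-\bar x).
\end{equation}

\emph{Step 3: contraction.} By Lemma \ref{poly}(b), $S=-\partial\psi(\bar x)$ is a nonempty polyhedron and $q^*$ is PLQ. For large $k$ we have $y_k\in\partial q^*(u_k)$, and we define
\[
G_k=\inf_{s\in S}D_{q^*}^{y_k}(s,u_k)=\inf_{s\in S}\{q^*(s)+q(y_k)-\langle s,y_k\rangle\}\ge0 .
\]
Since $x_k\to\bar x$, \eqref{psi} and Lemma \ref{poly}(b) give $\dist(u_k,S)\le\kappa\|x_k-\bar x\|$ for large $k$. This distance tends to zero, so Lemma \ref{face} applies with $\varphi=q^*$. For all large $k$ it gives
\begin{equation}\label{G1}
G_k\le K\kappa^2\|x_k-\bar x\|^2 .
\end{equation}

For $s\in S$, we have $-s\in\partial\psi(\bar x)$ and $-u_k\in\partial\psi(x_k)$. Strong convexity then gives $\langle u_k-s,x_k-\bar x\rangle\le-\mu\|x_k-\bar x\|^2$. Using \eqref{dual} and the Lipschitz continuity of $\nabla q$, we obtain
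\begin{align*}
q(y_{k+1})-\langle s,y_{k+1}\rangle
&\le q(y_k)-\langle s,y_k\rangle+t_k\langle u_k-s,x_k-\bar x\rangle+\tfrac{Lt_k^2}2\|x_k-\bar x\|^2\\
&\le q(y_k)-\langle s,y_k\rangle-\gamma\|x_k-\bar x\|^2,
\end{align*}
where $\gamma=\underline t\mu(1-\theta)>0$. Adding $q^*(s)$ and taking the infimum over $S$ yields
\begin{equation}\label{G2}
G_{k+1}\le G_k-\gamma\|x_k-\bar x\|^2 .
\end{equation}

Enlarge $K$ so that $K\kappa^2>\gamma$, and put $\rho=(1-\gamma/(K\kappa^2))^{1/2}$. By \eqref{G1} and \eqref{G2}, we have $G_{k+1}\le\rho^2G_k$ and $\gamma\|x_k-\bar x\|^2\le G_k$ for all large $k$. The finitely many remaining indices are absorbed into $C$. The bounds on the function values follow because $\omega$ and $f$ are Lipschitz on $\mathcal B$ and $h(x_k)=0$ for large $k$.
\end{proof}

Accuracy $\varepsilon$ at both levels is thus reached in $O(\log(1/\varepsilon))$ iterations, with constants that depend on the problem. The usual iterative regularization $x_{k+1}=x_k-t(\nabla f(x_k)+\alpha_k\nabla\omega(x_k))$, with $\sum_k\alpha_k=\infty$, cannot achieve this even for $f(x)=\frac12(x-1)^2$ and $\omega(x)=\frac12x^2$. Indeed, $t\alpha_kx_k=x_k-x_{k+1}-t(x_k-1)$, so linear convergence to $1$ would make $\alpha_k$ summable.

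The PLQ hypothesis on $f$ cannot be replaced by strong convexity. Take $f(x)=(x-1)^2-\cos(x-1)$, $h=0$ and $\omega(x)=\frac12x^2$. If $x_k\to1$ linearly, then $y_k=\sum_{i<k}t_i(x_i-1)$ converges linearly to some $y$. The update gives
\[
x_k+3y_k=y_k-T_k\sin(y_k/T_k),
\]
so $y=-1/3$. The left side then decays geometrically, while the right side is asymptotic to $y^3/(6T_k^2)$, a contradiction. Hence, on nonquadratic problems with an affine solution set, \eqref{old} can be the faster method.

\section{Applications}\label{s5}

\subsection{Linear inverse problems}
Let $f(x)=\frac12\|Ax-b\|^2$ with $A\neq0$. For $h=0$ and $\omega=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, Algorithm \ref{alg} is \eqref{LB}. Theorems \ref{main} and \ref{linear} then recover \cite[Corollary 4.1]{DDZ} and the known linear rate for constant steps. Choosing instead $h=\lambda\|\cdot\|_1$ and $\omega=\frac12\|\cdot\|^2$ in Theorem \ref{linear} gives a result in which the solution set need not be affine.

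\begin{corollary}
Let $\lambda>0$ and $0<t<2/\|A\|^2$. The iterates
\[
x_{k+1}^*=x_k^*-tA^T(Ax_k-b),\qquad x_{k+1}=\mathcal S_{(k+1)t\lambda}(x_{k+1}^*),\qquad x_0=x_0^*=0,
\]
converge linearly to the minimizer of $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ with least Euclidean norm.
\end{corollary}

\subsection{Feasibility problems}

\begin{corollary}\label{noise}
Let $A\in\RR^{m\times n}$ be nonzero, let $Q\subset\RR^m$ be nonempty, closed and convex, and let $\lambda\ge0$ and $0<t<2/\|A\|^2$. Starting from $x_0=z_0=0$, set
\[
z_{k+1}=\frac{kz_k+x_k}{k+1},\qquad x_{k+1}=\mathcal S_\lambda\Big((k+1)t\,A^T\big(\proj_Q(Az_{k+1})-Az_{k+1}\big)\Big).
\]
Suppose that $x\mapsto\dist(Ax,Q)$ attains its minimum. Then $x_k$ converges to the minimizer of $\lambda\|x\|_1+\frac12\|x\|^2$ over $\argmin_x\dist(Ax,Q)$. If $Q$ is a polyhedron, the convergence is linear.
\end{corollary}
\begin{proof}
This is Algorithm \ref{alg} with $f(x)=\frac12\dist^2(Ax,Q)$, $h=0$, $\mu=1$ and $L=\|A\|^2$, so Theorem \ref{main} applies. If $Q$ is a polyhedron, then $\frac12\dist^2(\cdot,Q)=\frac12\|\cdot\|^2-(\frac12\|\cdot\|^2+\delta_Q)^*$ is PLQ by Lemma \ref{poly}(b). Hence $f$ is PLQ, and Theorem \ref{linear} applies.
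\end{proof}

With $Q=\{y:\|y-b\|_\diamond\le\sigma\}$, Corollary \ref{noise} gives convergence to the optimal solution for all three noise models discussed in \cite{DDZ}. The rate is linear for impulsive noise ($\ell_1$) and uniform noise ($\ell_\infty$), and also for the example in Proposition \ref{fail}. For Gaussian noise ($\ell_2$) we obtain convergence and the bounds of Theorem \ref{sub}, but we do not claim a linear rate.

\section{Conclusion}
Placing the cut at the average of the past iterates leaves LBreI unchanged on least squares problems and removes the structural hypotheses from the optimality theorem of Dai, Deng and Zhang. The resulting method converges strongly to the bilevel solution for every composite convex inner problem. It converges linearly for piecewise linear-quadratic objectives with a polyhedral inner term. Whether a comparably simple extension of LBreI, using only $\nabla f$ and $\nabla\omega^*$, converges linearly for curved constraints such as the Euclidean ball is not settled here.

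\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach, Duality between subgradient and conditional gradient methods, \emph{SIAM J. Optim.} 25 (2015).
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BS} A. Beck and S. Sabach, A first order method for finding minimal norm-like solutions of convex optimization problems, \emph{Math. Program.} 147 (2014).
\bibitem{BT} A. Beck and M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, \emph{Oper. Res. Lett.} 42 (2014).
\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
\bibitem{BLM} K. Bredies, D. A. Lorenz and P. Maass, A generalized conditional gradient method and its connection to an iterative shrinkage method, \emph{Comput. Optim. Appl.} 42 (2009).
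\bibitem{COS} J.-F. Cai, S. Osher and Z. Shen, Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization, \emph{Math. Comp.} 78 (2009).
\bibitem{DDZ} Y.-H. Dai, K. Deng and H. Zhang, A cut-and-project perspective for linearized Bregman iterations, arXiv:2404.09776.
\bibitem{DW} J. Diakonikolas and P. Wang, Potential function-based framework for minimizing gradients in convex and min-max optimization, \emph{SIAM J. Optim.} 32 (2022).
\bibitem{GHL} K.-H. Giang-Tran, N. Ho-Nguyen and D. Lee, A projection-free method for solving convex bilevel optimization problems, arXiv preprint, 2023.
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{LY} M.-J. Lai and W. Yin, Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm, \emph{SIAM J. Imaging Sci.} 6 (2013).
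\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021).
\bibitem{LSW} D. A. Lorenz, F. Sch\"opfer and S. Wenger, The linearized Bregman method via split feasibility problems: analysis and generalizations, \emph{SIAM J. Imaging Sci.} 7 (2014).
\bibitem{LT} Z.-Q. Luo and P. Tseng, On the convergence rate of dual ascent methods for linearly constrained convex minimization, \emph{Math. Oper. Res.} 18 (1993).
\bibitem{MPTD} C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet, Dual space preconditioning for gradient descent, \emph{SIAM J. Optim.} 31 (2021).
\bibitem{PZTT} S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani, Basic inequalities for first-order optimization with applications to statistical risk analysis, arXiv:2512.24999.
\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981).
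\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{SS} S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, \emph{SIAM J. Optim.} 27 (2017).
\bibitem{SBY} S. Samadi, D. Burbano and F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization, arXiv:2504.08079.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, \emph{Math. Program.} 173 (2019).
\bibitem{SSJ} W. Song, X. Shi and R. Jiang, Sharp regularization bounds for simple bilevel optimization: a value function approach, arXiv:2612.28016.
\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive mappings, \emph{Arch. Math.} 58 (1992).
\bibitem{Xiao} L. Xiao, Dual averaging methods for regularized stochastic learning and online optimization, \emph{J. Mach. Learn. Res.} 11 (2010).
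\bibitem{Yin} W. Yin, Analysis and generalizations of the linearized Bregman method, \emph{SIAM J. Imaging Sci.} 3 (2010).
\bibitem{YOGD} W. Yin, S. Osher, D. Goldfarb and J. Darbon, Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing, \emph{SIAM J. Imaging Sci.} 1 (2008).
\end{thebibliography}

\end{document}
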